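# The Computational Cost of Stabilizing Lipschitz Nonlinear Systems with Long Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much computation any controller needs in order to stabilize globally Lipschitz strict-feedback systems whose known input and measurement delays add up to $D$. The input is applied through a zero-order hold with a fixed, sufficiently short period. A deterministic controller for this class that evaluates the nonlinearity $N$ times per period has a worst-case overshoot $\Gamma$ with $N\log\Gamma\ge e^{\lambda D}/\mathrm{poly}(D)$. Here $\lambda$ is determined explicitly by the order and the Lipschitz constant. For randomized controllers and expected overshoot, the exponent is $2\lambda/3$. Both exponents are attained by sampled-data output feedback laws that give exponential input-to-state stability, in mean square in the randomized case. An explicit formula for the nonlinearity does not remove the difficulty. Unless the polynomial hierarchy collapses, no digital controller with polynomial word length and polynomial computing effort guarantees an overshoot of $\exp(\mathrm{poly}(D))$ for all scalar piecewise linear plants given by short programs.

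## 1. Introduction

<u>Summary of the Results.</u> Karafyllis and Krstic [1,2] showed that globally Lipschitz strict-feedback systems can be stabilized by sampled-data output feedback under delays of any length. Their sampling and holding periods need not shrink as the delay grows. The burden falls on an approximate predictor, which has to be computed more and more accurately. It is natural to ask whether this burden belongs to the predictor method or to the stabilization problem itself.

We show that, in the worst case over the class and for a fixed short holding period, it belongs to the problem. Let $D$ be the total delay, and suppose first that the controller accesses the nonlinearity by evaluating it. Allow any overshoot between a multiple of $De^{\lambda D}$ and $\exp(\exp(o(D)))$. Then the least number of evaluations per period is

$$e^{(\lambda+o(1))D}\ \text{ for deterministic controllers},\qquad e^{(2\lambda/3+o(1))D}\ \text{ for randomized controllers},$$

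where $\lambda$ is defined in (1.5). A budget with a smaller exponent forces an overshoot that is doubly exponential in $D$. This remains true with unlimited memory, exact delayed measurement of the whole state, and any finite amount of offline training.

Suppose next that the controller is handed a short program for the nonlinearity. If $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$, then digital controllers of polynomial size and word length cannot guarantee an overshoot of $\exp(D^a)$ for any fixed $a$, even for scalar plants.

<u>The Problem and Related Work.</u> We consider the systems

$$\dot x(t)=Ax(t)+f(x(t))+e_nu(t-\tau)+d(t),\qquad x(t)\in\mathbb R^n,\ u(t)\in\mathbb R,\ t\ge0,\tag{1.1}$$

where $Ax=(x_2,\dots,x_n,0)'$ and $d$ is a disturbance. For a fixed $L>0$, the nonlinearity belongs to the class $\mathcal F$ of maps with $f(0)=0$ and

$$|f_i(x)-f_i(z)|\le L\,|(x_1-z_1,\dots,x_i-z_i)|,\qquad i=1,\dots,n.\tag{1.2}$$

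Sampling and holding have a common period $T$:

$$y_i=x_1(iT)+\xi_i,\qquad u(t-\tau)=u_j\ \text{ for }t\in[jT,(j+1)T).\tag{1.3}$$

The sample $y_i$, whose error is $\xi_i$, reaches the controller at time $iT+r$. The value $u_j$ must be released at time $jT-\tau$. Put

$$D=r+\tau>0,\qquad p=\lceil D/T\rceil .$$

Then $u_j$ can depend on $y_i$ only if $i\le j-p$.

A *controller with budget* $N\ge1$ is a causal rule for choosing $u_0,u_1,\dots$ that knows $n,L,T,r,\tau$ and may evaluate $f$ at adaptively chosen points. It may make any finite number of evaluations before releasing $u_0$, and at most $N$ between consecutive releases. Memory and all other operations are free. A randomized controller also uses a random seed, and its decisions are assumed measurable. The *overshoot* of a controller is

$$\Gamma=\sup_{f\in\mathcal F}\ \sup_{x(0)\ne0}\ \frac{\mathbb E\,\sup_{t\ge0}|x(t)|}{|x(0)|}\qquad(d=0,\ \xi=0).\tag{1.4}$$

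Earlier work on computing predictors gives sufficient conditions for particular schemes. Successive approximations are used in [1,2,3], with the integrals in each iteration taken as exact. Euler predictors are analyzed in [4], where the sufficient number of grid points grows at least exponentially with the delay. Chains of predictors for globally Lipschitz systems are treated in [5]. Neural operators [6,7] move the work offline and give semiglobal practical stability. To our knowledge, no published result bounds from below the computation required by every stabilizing controller.

Lower bounds are known for the different task of solving an initial value problem. With $N$ evaluations of a Lipschitz vector field, the optimal error has order $N^{-1}$ for deterministic methods [8] and $N^{-3/2}$ for randomized ones [9]. Solving explicitly given Lipschitz equations is PSPACE-complete [10]. These results do not settle our question. A controller is not obliged to predict, it chooses where the state goes, and its measurements teach it about $f$. Moreover, it can afford many wrong predictions within the overshoots allowed here.

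<u>Methods Used in the Paper.</u> The upper bounds (Section 2) retain the observer, predictor and nominal feedback structure of [1]. The predictor runs on a graded mesh, and in the randomized case it uses a known Runge–Kutta scheme [9,11].

The lower bounds (Sections 3 and 4) rest on a mechanism that renews itself. When the state moves quickly into a region it has not visited, it crosses small bumps of $f$ that the controller has not located. Their effect is amplified for $D$ time units before any correction arrives, and this causes another quick move into a new region.

Several ingredients are borrowed. Hidden bumps are the standard device behind [8,9]. Driving the state into unexplored regions is the idea behind the limits of feedback found by Xie, Xue and Guo [12,13] for controllers that cannot evaluate $f$. Against randomization we use the antichain argument of Erdős [14]. In Section 4 we adapt the covering argument of Fortnow and Santhanam [15], with transcripts as advice as in [16], so that it can be applied many times in succession.

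*Notation.*

* $|x|$ is the Euclidean norm, $x'$ is the transpose, and $e_1,\dots,e_n$ are the unit vectors.
* Inequalities between vectors or matrices are entrywise.
* $F(x)=Ax+f(x)$, and $\Phi(x,u)$ is the value at time $T$ of the solution of $\dot x=F(x)+e_nu$ with initial state $x$ and constant input $u$.
* $\alpha=1$ refers to deterministic controllers and $\alpha=3/2$ to randomized ones.

The following fact defines $\lambda$. It is proved in the Appendix, as are all the lemmas.

**FACT:** *There is a unique $\lambda>0$ for which the equations*

$$\lambda v_i=L\,|(v_1,\dots,v_i)|+v_{i+1},\quad i=1,\dots,n,\qquad v_1=1,\quad v_{n+1}=0\tag{1.5}$$

*have a solution with $v_1,\dots,v_n>0$. For every $f\in\mathcal F$, the map $F$ is $\lambda$-Lipschitz in the norm $\|x\|=\max_i|x_i|/v_i$.*

For a random vector we write $\langle X\rangle=(\mathbb E\|X\|^2)^{1/2}$, and likewise for a random scalar.

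## 2. Predictors on a Graded Mesh

We begin with two properties of the delay-free system. The second is needed only for the lower bounds.

**Lemma 2.1 (Delay-Free System Under Fast Sampling):** *There exist $T^*\in(0,1]$ and $C_0>0$, depending only on $n$ and $L$, with $LT^*e^{\lambda T^*}\le1$, such that the following hold for $T\in(0,T^*]$.*

*(a) There are vectors $k,g\in\mathbb R^n$ and norms $|\cdot|_c$, $|\cdot|_o$ such that, for all $f\in\mathcal F$ and all $x,z,u$,*

$$|\Phi(x,k'x)|_c\le\tfrac12|x|_c,\qquad |\Phi(z,u)-\Phi(x,u)-ge_1'(z-x)|_o\le\tfrac12|z-x|_o.\tag{2.1}$$

*(b) For $f\in\mathcal F$, every solution of $\dot x=F(x)+e_nu$ with constant $u$ on an interval $I$ of length $T$ satisfies $\max_I|\dot x_1|\le (C_0/T)\max_I|x_1|$.*

In this section $T\le T^*$ is fixed, and $C$ denotes constants that depend only on $n,L,T$.

Let $m\ge1$, $h=T/m$ and $G(x)=F(x)+e_nu$. Define $\Phi_m(x,u)=X_m$, where $X_0=x$ and

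$$X_{i+1}=X_i+hG(X_i)\quad(\alpha=1),\qquad X_{i+1}=X_i+hG\big(X_i+\theta_ihG(X_i)\big)\quad(\alpha=3/2).\tag{2.2}$$

The $\theta_i$ are independent and uniform on $[0,1]$, and are drawn afresh at each call. One call uses at most $2m$ evaluations of $f$.

**Lemma 2.2 (Integration Error, cf. [9,11]):** *There is $C_1=C_1(n,L,T)$ such that $\langle\Phi_m(x,u)-\Phi(x,u)\rangle\le C_1m^{-\alpha}(\langle x\rangle+\langle u\rangle)$ whenever $(x,u)$ is independent of the $\theta_i$.*

Choose a decay rate $\sigma\in(0,1/4]$ and a constant $\gamma\in(0,1)$, and put $\mu=\lambda+\sigma$. For $i=0,\dots,p-1$, let $m_i$ be the least positive integer with

$$C_1m_i^{-\alpha}\le a_i:=\frac{\gamma\,e^{-\mu(p-i)T}}{(i+1)^2}.\tag{2.3}$$

The mesh is thus fine near the start of the prediction horizon, where errors are amplified most, and coarse near its end. The controller has the following parts.

**1st Component (Observer):**

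$$z_{i+1}=\Phi_{m_0}(z_i,u_i)+g(y_i-e_1'z_i),\qquad i\ge0.\tag{2.4}$$

**2nd Component (Predictor):** For each $j\ge p$,

$$\zeta_0=z_{j-p},\qquad \zeta_{i+1}=\Phi_{m_i}(\zeta_i,u_{j-p+i}),\quad i=0,\dots,p-1.\tag{2.5}$$

**3rd Component (Nominal Feedback):**

$$u_j=k'\zeta_p.\tag{2.6}$$

The initial data of the controller are $z_0,u_0,\dots,u_{p-1}$. The latest sample used for $u_j$ is $y_{j-p-1}$, so a full period is available for the computation.

**Theorem 2.3:** *Let $T\in(0,T^*]$ and $\alpha\in\{1,3/2\}$. There exist $\gamma,C>0$, depending only on $n,L,T$, such that the following holds for all $D>0$, $\sigma\in(0,1/4]$ and $f\in\mathcal F$. The controller (2.4)–(2.6) makes at most $Ce^{(\lambda+\sigma)D/\alpha}$ evaluations per period. For all non-random initial data, errors $\xi_i$, and measurable locally bounded $d$, and for all $t\ge0$,*

$$\langle x(t)\rangle+\langle u(t-\tau)\rangle+\langle z_{\lfloor t/T\rfloor}\rangle\le Ce^{(\lambda+\sigma)D}e^{-\sigma t}\big(S_0+\Delta(t)\big),\tag{2.7}$$

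*where*

$$S_0=|x(0)|+|z_0|+\max_{j<p}|u_j|,\qquad \Delta(t)=\sup_{0\le s\le t}e^{\sigma s}|d(s)|+\max_{iT\le t}e^{\sigma iT}|\xi_i|.$$

*In particular, for $D\ge4$, $\sigma=1/D$ and zero initial data in the controller, the budget is at most $Ce^{\lambda D/\alpha}$. The overshoot is then at most $Ce^{\lambda D}$ if $\alpha=1$, and at most $CDe^{\lambda D}$ if $\alpha=3/2$.*

**Proof:** By (2.3), the number of evaluations per period is at most

$$4\sum_{i<p}m_i\le4p+4(C_1/\gamma)^{1/\alpha}e^{\mu pT/\alpha}\sum_{i\ge0}(i+1)^{2/\alpha}e^{-\lambda iT/\alpha}.$$

Since $pT<D+1$, this has the stated order once $\gamma$ is fixed. The constants below do not depend on $\gamma$.

Fix an integer $J\ge0$. Write

$$\Delta=\Delta(JT),\qquad s_j=\langle x(jT)\rangle+\langle u_j\rangle,\qquad S=\max_{j\le J}e^{\sigma jT}s_j.$$

The number $S$ is finite because all the maps involved grow at most linearly. By Gronwall's inequality,

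$$\|x((j+1)T)-\Phi(x(jT),u_j)\|\le Ce^{-\sigma jT}\Delta,\qquad j<J.\tag{2.8}$$

*Observer.* Let $\delta_i=(\mathbb E|z_i-x(iT)|_o^2)^{1/2}$. By (2.1), (2.3), (2.8) and Lemma 2.2,

$$\delta_{i+1}\le(\tfrac12+Ca_0)\delta_i+Ca_0s_i+Ce^{-\sigma iT}\Delta,\qquad i<J.$$

For small $\gamma$ the first coefficient is at most $2/3$, and $\frac23e^{\sigma T}\le\frac23e^{1/4}<1$. Hence

$$e^{\sigma iT}\langle z_i-x(iT)\rangle\le C(S_0+\Delta+a_0S),\qquad i\le J.\tag{2.9}$$

*Predictor.* Fix $j$ with $p\le j\le J$, and let $E_i=\langle\zeta_i-x((j-p+i)T)\rangle$. By the Fact, $\Phi(\cdot,u)$ is $e^{\lambda T}$-Lipschitz, so

$$E_{i+1}\le(e^{\lambda T}+a_i)E_i+e^{-\sigma(j-p+i)T}(a_iS+C\Delta).$$

We have $\prod_i(1+a_i)\le e^2$. Iterating, and using (2.9) and (2.3), we obtain

$$\begin{aligned}e^{\sigma jT}E_p&\le Ce^{\mu pT}(S_0+\Delta+a_0S)+C\sum_{i<p}e^{\mu(p-i)T}(a_iS+\Delta)\\&\le Ce^{\mu D}(S_0+\Delta)+C\gamma S.\end{aligned}\tag{2.10}$$

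*Plant.* For $j\le\min(p,J)$, the open-loop growth bound gives $e^{\sigma jT}\|x(jT)\|\le Ce^{\mu D}(S_0+\Delta)$. The same bound holds for $e^{\sigma jT}|u_j|$ when $j<p$. For $j\ge p$ we have $u_j=k'x(jT)+k'(\zeta_p-x(jT))$. Since $\Phi$ is Lipschitz in $u$, (2.1) and (2.8) give

$$|x((j+1)T)|_c\le\tfrac12|x(jT)|_c+C\|\zeta_p-x(jT)\|+Ce^{-\sigma jT}\Delta,\qquad p\le j<J.$$

Together with (2.10), these bounds yield $S\le Ce^{\mu D}(S_0+\Delta)+C\gamma S$. Fix $\gamma$ so that $C\gamma\le1/2$. Then (2.7) follows from this bound with $J=\lfloor t/T\rfloor$, from (2.9), and from Gronwall's inequality on $[JT,t]$.

For $\alpha=1$, the overshoot bound is immediate from (2.7). For $\alpha=3/2$, use $\mathbb E\sup_t|x(t)|\le C\sum_js_j$ and $\sum_je^{-jT/D}\le CD$. ◁

## 3. Nonlinearity Known Through Its Values

In this section the controller is given more information than (1.3) provides. The value $u_j$, and the evaluations that immediately precede its release, may depend on the exact history of the whole state on $[0,jT-D]$.

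**Theorem 3.1:** *There exist $c,D_0>0$, depending only on $n$ and $L$, with the following property. Let $T\in(0,T^*]$ and $D\ge D_0$. Every controller with budget $N$ satisfies $\Gamma\ge ce^{\lambda D}$ and*

$$N\log\Gamma\ \ge\ c\,p^{-5}e^{\lambda D/\alpha},\tag{3.1}$$

*where $\alpha=1$ if the controller is deterministic and $\alpha=3/2$ if it is randomized.*

Theorems 2.3 and 3.1 together give the exact exponents.

**Corollary 3.2:** *Fix $T\in(0,T^*]$, and let $C$ be as in Theorem 2.3. Suppose that $\bar\Gamma(D)\ge CDe^{\lambda D}$ and $\log\log\bar\Gamma(D)=o(D)$. Let $N_\alpha(D)$ be the least budget of a controller that has overshoot at most $\bar\Gamma(D)$ and globally exponentially stabilizes (1.1), (1.3) for every $f\in\mathcal F$, in mean square if $\alpha=3/2$. Then*

$$\lim_{D\to\infty}\frac{\log N_1(D)}{D}=\lambda,\qquad\lim_{D\to\infty}\frac{\log N_{3/2}(D)}{D}=\frac{2\lambda}{3}.$$

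We first construct the plants used in the proof. From here on $d=0$ and $D\ge2$, and $c_1,c_2$ are positive constants that depend only on $n,L$.

Let $\Lambda$ be the lower triangular matrix with $\Lambda_{ij}=Lv_j/|(v_1,\dots,v_i)|$ for $j\le i$. Its rows have length $L$, and $(A+\Lambda)v=\lambda v$. Put $\varepsilon=1/D$ and $\eta=1/p$. For $R>0$ and an integer $M\ge1$, define

$$b_j=R(1+\eta/4)^j,\qquad w_j=\frac{\eta b_j}{4M},\qquad j\ge0.$$

*Band* $j$ is the set $\{s: b_j\le|s|\le b_{j+1}\}$. It is divided into $M$ *cells* $\{s: b_j+\nu w_j\le|s|\le b_j+(\nu+1)w_j\}$, $\nu=0,\dots,M-1$. Cell $(j,\nu)$ carries the bump

$$\psi_{j\nu}(s)=\varepsilon Lw_j\,\chi\Big(\frac{|s|-b_j}{w_j}-\nu\Big),\qquad\chi(s)=\max\{0,\min(s,1-s)\}.$$

For a family of bits $\omega=(\omega_{j\nu})$, set

$$f^\omega(x)=(1-\varepsilon)\Lambda x+\varphi^\omega(x_1)e_1,\qquad\varphi^\omega=\sum_{j,\nu}\omega_{j\nu}\psi_{j\nu}.\tag{3.2}$$

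The function $\varphi^\omega$ is $\varepsilon L$-Lipschitz and satisfies $0\le\varphi^\omega(s)\le\eta L|s|/8$. Hence $f^\omega\in\mathcal F$.

**Lemma 3.3 (Bumps Are Amplified):** *Let $\omega\le\tilde\omega$. Let $x,\tilde x$ be solutions for $f^\omega,f^{\tilde\omega}$ with the same input and with $\tilde x(0)-x(0)=\delta e_1$, $\delta\ge0$. Then*

$$\tilde x_1(t)-x_1(t)\ge\delta E(t)+\int_0^tE(t-s)\,(\varphi^{\tilde\omega}-\varphi^\omega)(x_1(s))\,ds,\tag{3.3}$$

*where $E$ is a nonnegative function with $E(t)\ge c_1e^{\lambda D}$ for $t\ge D-1$.*

Consider a solution for $f^\omega$ with $x(0)=\pm Re_1$ and inputs $u_0,u_1,\dots$. Let $I_m=[mT,(m+1)T]$. Let $\bar x$ be the solution on $I_m$ of the *linear* plant ($\omega=0$) with $\bar x(mT)=x(mT)$ and input $u_m$. Define

$$R_m=\max_{[0,mT]}|x_1|,\qquad\rho_m=\max_{I_m}|\bar x_1|.$$

We call $m$ a *surge* if $\rho_m\ge e^\eta R_m$. Because $\bar x$ is used here, this property does not depend on bumps that are first met during $I_m$. The *band of the surge*, $j(m)$, is the least $j$ with $b_j\ge e^{-\eta}\rho_m$. A surge $m$ is *followed* if one of $m+1,\dots,m+p-1$ is also a surge.

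**Lemma 3.4 (Properties of Surges):** *Let $T\le T^*$.*

*(a) If $|x_1(pT)|>4R$, then one of $0,\dots,p-1$ is a surge.*

*(b) If $m$ is a surge, then $R_{m+1}\ge e^{3\eta/4}R_m$ and $R_m\le b_{j(m)}<b_{j(m)+1}\le R_{m+1}$. In particular, later surges have strictly higher bands.*

*(c) If $m$ is a surge that is not followed, then $|x_1((m+p)T)|\le4\rho_m$.*

*(d) Let $m$ be a surge, and keep $u_0,\dots,u_{m+p-1}$ fixed. Changing bits of band $j(m)$ does not affect $x$ on $[0,mT]$, the number $\rho_m$, or the surges up to $m$. Whatever the other bits of this band are, switching one of them from $0$ to $1$ raises $x_1((m+p)T)$ by at least $\beta\rho_m$, where*

$$\beta=\frac{c_2e^{\lambda D}}{p^3M^2}.\tag{3.4}$$

**Proof of Theorem 3.1:** We may assume $\Gamma<\infty$. Take $M=2Q$, where the integer $Q\ge1$ is chosen below, and put $q=\lfloor Q/(Np)\rfloor$.

*Step 1: The first surge.* The inputs $u_0,\dots,u_{p-1}$, and all evaluations made before their release, use no measurement. For each seed, run this part of the controller on the linear plant $f^0$, which does not depend on $R$. Call the seed *good* if two conditions hold:

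* all points evaluated in this run have $|x_1|\le R$;
* the response of the linear plant to these inputs from the zero state has $|x_1(pT)|\le\frac12c_1e^{\lambda D}R$.

Every seed is good for all large $R$. Fix $R$ so that the good seeds have probability at least $1/2$, and take $x(0)=Re_1$.

For a good seed, these evaluations and inputs are the same for every $\omega$. By Lemma 3.3, $x_1(pT)\ge\frac12c_1e^{\lambda D}R$. Hence $\Gamma\ge\frac14c_1e^{\lambda D}$. For large $D_0$ it follows that $\log\Gamma\ge1$ and, by Lemma 3.4(a), that every $\omega$ has a surge before $p$. In Steps 2–4 a good seed is fixed.

*Step 2: What the controller knows.* Let $\mathcal S_m(\omega)$ be the finite set that consists of

* the cells of all bands $j$ with $b_j<R_m$, and
* the cells whose interior contains the first coordinate of a point evaluated before the release of $u_{m+p-1}$.

Suppose that $\tilde\omega$ agrees with $\omega$ on $\mathcal S_m(\omega)$. We claim that the two closed loops have the same evaluations and inputs up to the release of $u_{m+p-1}$, and the same state on $[0,mT]$.

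Assume that they agree up to the release of $u_{i-1}$, where $i\le m+p-1$. The two plants coincide on $\{|x_1|\le R_m\}$, so the states agree on $[0,\min(i,m)T]$. This interval contains $[0,iT-D]$, since $(p-1)T<D$. The controller therefore evaluates the same points, receives the same values, and releases the same $u_i$. The claim follows by induction.

In particular, $\mathcal S_m(\tilde\omega)=\mathcal S_m(\omega)$. The set of all $\omega$ is thus partitioned into *$m$-classes*, each obtained by fixing finitely many bits and leaving the rest free. The inputs $u_0,\dots,u_{m+p-1}$, the surges up to $m$, and $\rho_m$ are constant on each $m$-class.

Say that $\omega$ has a *chain of length $i$* if it has at least $i$ surges and the first $i-1$ are followed. Its $i$-th surge $m$ then satisfies $m<ip$, and the set of $\omega$ with such a chain ending at $m$ is a union of $m$-classes.

If $i<q$, band $j(m)$ has at most $N(m+p)\le Q$ cells in $\mathcal S_m(\omega)$. Indeed, $b_{j(m)}\ge R_m$, and the offline evaluations meet the interior of no cell. So in each such class we can select $Q$ free bits in band $j(m)$.

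*Step 3: Deterministic controllers.* Put $Q^*=c_2e^{\lambda D}/(33p^3)$. Assume for now that $Q^*\ge64p^2$, and let $Q=\lfloor Q^*\rfloor$. Then $Q\beta>8$.

Suppose that $\omega$ has a chain of length $i<q$ ending at $m$. Set the $Q$ free bits all to $0$, and then all to $1$. By Lemma 3.4(d), the two values of $x_1((m+p)T)$ differ by more than $8\rho_m$. By Lemma 3.4(c), the surge $m$ is followed in at least one of the two cases.

By induction, some $\omega$ has $q$ surges. Lemma 3.4(b) gives $\Gamma\ge e^{3\eta q/4}$.

*Step 4: Randomized controllers.* Put $Q^*=\big(c_2e^{\lambda D}/(256p^4)\big)^{2/3}$. Assume again that $Q^*\ge64p^2$, and let $Q=\lfloor Q^*\rfloor$. Let the bits of $\omega$ be independent and uniform.

Condition on an $m$-class in which a chain of length $i<q$ ends at $m$, and on all bits other than the $Q$ selected ones. Those bits are then uniform on $\{0,1\}^Q$. Let $\mathcal B\subseteq\{0,1\}^Q$ be the set on which $|x_1((m+p)T)|\le4\rho_m$.

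By Lemma 3.4(d), a totally ordered subset of $\mathcal B$ has at most $8/\beta+1$ elements. Removing minimal elements repeatedly splits $\mathcal B$ into at most that many antichains. By Sperner's theorem, each antichain has at most $\binom Q{\lfloor Q/2\rfloor}\le2^Q/\sqrt Q$ elements. By Lemma 3.4(c), the conditional probability that $m$ is not followed is therefore at most

$$\frac{8/\beta+1}{\sqrt Q}=\frac{32p^3Q^{3/2}}{c_2e^{\lambda D}}+\frac1{\sqrt Q}\le\frac\eta4 .$$

Hence there are at least $q$ surges with probability at least $(1-\eta/4)^q\ge e^{-\eta q/2}$. By Lemma 3.4(b), the mean of $\sup_t|x(t)|$ over $\omega$ is at least $Re^{\eta q/4}$. Averaging over the seed and applying Tonelli's theorem gives $\Gamma\ge\frac12e^{\eta q/4}$.

*Step 5: Conclusion.* In both cases $q\le4p\log(2\Gamma)\le8p\log\Gamma$. Therefore $Q/(Np)<q+1\le9p\log\Gamma$, and

$$N\log\Gamma\ge\frac{Q^*}{64p^2}.$$

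If $Q^*<64p^2$, this inequality holds as well, because $N\log\Gamma\ge1$. Substituting the two values of $Q^*$ gives (3.1). ◁

**Remark 3.5:**

(a) Uniform bounds on higher derivatives do not help. Replace $\chi$ by a smaller, nonzero, nonnegative, 1-Lipschitz $C^\infty$ function supported in $(0,1)$. Only $c_2$ changes. Since $R$ may be taken arbitrarily large, any finite number of derivatives of $f^\omega$ of order at least two can be made uniformly small. The proof also applies if each evaluation returns all derivatives of $f$ at the chosen point.

(b) The constants in Theorem 3.1 do not depend on $T$. The lower bounds on the exponents therefore persist if the holding period shrinks subexponentially with $D$.

## 4. Nonlinearity Known Explicitly

A controller that is given a formula for $f$ might do better than one that only evaluates it. We study this possibility for the scalar plant

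$$\dot x(t)=f(x(t))+u(t-\tau),\tag{4.1}$$

with $L=\lambda=1$ and a fixed $T\in(0,T^*]$. Fix an integer $a\ge1$, and let $D=2\kappa$ be an even integer. Put

$$K=8pD^a,\qquad J=(K+1)p,\qquad\ell=JD^a,\qquad s=(K+2)(\ell+2).$$

A *formula* is a Boolean 3-CNF formula in $\kappa$ variables, encoded by $8\kappa^3$ bits that indicate its clauses. A *block* is an $s$-tuple of formulas. A *description* is a list $(B_0,\dots,B_{K-1})$ of blocks.

A description defines a plant by (3.2), with $R=1$ and $M=2^\kappa$. Namely, $\omega_{j\nu}=1$ exactly when $j<K$ and the binary digits of $\nu$ satisfy at least one formula of $B_j$. The resulting $f$ is piecewise linear and 1-Lipschitz. Its description has length polynomial in $D$. It can be evaluated exactly at a rational point in time polynomial in $D$ and the length of the argument.

A *digital controller with word length $D^a$* consists of

* an arbitrary sensor map $\mathbb R\to\{0,1\}^{D^a}$;
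* an arbitrary actuator map $\{0,1\}^{D^a}\to\mathbb R$;
* for each $j$, a Boolean circuit that computes the word for $u_j$ from the description and the words for $x(iT)$, $i\le j-p$.

A family of such controllers has *polynomial size* if the size of the $j$-th circuit is bounded by a polynomial in $D+j$. This covers every deterministic algorithm with this word length whose preprocessing time and time per period are polynomial in $D$ and the length of the description.

**Theorem 4.1:** *Fix $T\in(0,T^*]$ and an integer $a\ge1$. Suppose that there is a polynomial-size family of digital controllers with word length $D^a$ such that, for all sufficiently large even $D$, every description, and both initial states $x(0)=\pm1$, the closed loop satisfies*

$$|x(t)|\le\exp(D^a),\qquad t\ge0.\tag{4.2}$$

*Then $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Consequently, by [17], the polynomial hierarchy collapses to its third level.*

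For $a\ge2$ and large $D$, the obstacle is purely computational. Use the deterministic controller of Theorem 2.3, round the samples and inputs to integers, and treat the rounding errors as $\xi$ and $d$. This gives $|x(t)|\le Ce^D$ with words of $O(D)$ bits.

Let $\mathcal G(B_0,\dots,B_{K-1};Y)\in\{0,1\}^\ell$ be the record of the first $J$ input words that the controller produces when it is fed a record $Y\in\{0,1\}^\ell$ of $J$ sample words. The map $\mathcal G$ has circuits of size polynomial in $D$. The next lemma takes over the role that unevaluated cells played in Section 3.

**Lemma 4.2 (A Bump Can Be Inserted Unnoticed):** *Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For infinitely many even $D$, there are nonempty finite lists $Z_0,\dots,Z_{K-1}$ of unsatisfiable formulas with the following property.*

*Put $\Omega_j=Z_j^s\times\dots\times Z_{K-1}^s$, with $\Omega_K$ a single point. Fix $j<K$, arbitrary blocks $B_0,\dots,B_{j-1}$, and $Y,W\in\{0,1\}^\ell$. For any block $B$, let $\pi(B)$ be the fraction of $(B_{j+1},\dots,B_{K-1})\in\Omega_{j+1}$ for which*

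$$\mathcal G(B_0,\dots,B_{j-1},B,B_{j+1},\dots,B_{K-1};Y)=W.$$

*If $\theta\in\{1,\frac12,\dots,2^{1-s}\}$ and the mean of $\pi$ over $Z_j^s$ is at least $\theta$, then some block $B$ that contains a satisfiable formula has $\pi(B)>\theta/4$.*

**Proof of Theorem 4.1:** Assume $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Take $D$ as in Lemma 4.2, so large that (4.2) holds, $c_1e^D>4$, and $\beta=c_2(e/2)^D/p^3>8$.

For a given $x(0)$, a *position of level $j$ and weight $\theta$* consists of blocks $B_0,\dots,B_{j-1}$ and an input record $W$, subject to the following condition. Take the plant whose bands below $j$ are given by these blocks and whose other bands have no bumps. Let $x$ be its solution on $[0,JT]$ under the input $W$, and let $Y$ be the sample record of $x$. The condition is that $\mathcal G(B_0,\dots,B_{j-1},\,\cdot\,;Y)=W$ on a fraction at least $\theta$ of $\Omega_j$.

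All completions from $\Omega_j$ describe this same plant, because their formulas are unsatisfiable. By causality, $x$ is the closed-loop solution for every completion on which $\mathcal G=W$. We call $x$ the trajectory of the position.

*The initial position.* Every description in $\Omega_0$ defines the linear plant, and its first $p$ inputs do not depend on $x(0)$. By Lemma 3.3 with $\delta=2$, one of the two initial states gives $|x(pT)|>4$. Fix a sign that does so for at least half of $\Omega_0$. Among those descriptions, take the most frequent closed-loop input record. This gives a position of level $0$ and weight $2^{-\ell-1}$. By Lemma 3.4(a), its trajectory has a surge before $p$.

Two moves are available at a level $j<K$.

*Skipping band $j$.* By averaging, some $B_j\in Z_j^s$ has $\pi(B_j)\ge\theta$. This gives a position of level $j+1$ with the same trajectory and weight.

*Marking band $j$.* Suppose that $j=j(m)$ for a surge $m\le J-p$ that is not followed. Lemma 4.2 gives a block $B_j$ with $\pi(B_j)>\theta/4$ that puts at least one bump in band $j$. Run the closed loop for each completion counted by $\pi(B_j)$. They all describe the same new plant. Keeping the most frequent input record $W'$ gives a position of level $j+1$ and weight $2^{-\ell-2}\theta$.

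The old and new plants coincide on $\{|x|\le R_m\}$, and each of these completions responds to $Y$ with $W$. Induction on time, as in Step 2 of Section 3, shows that the samples up to time $mT$ and the inputs $u_0,\dots,u_{m+p-1}$ are unchanged. By Lemma 3.4(d), the surges up to $m$ are unchanged too. By Lemma 3.4(c,d), the new trajectory satisfies

$$x((m+p)T)\ge(\beta-4)\rho_m>4\rho_m.$$

So the surge $m$ is now followed.

*Iteration.* Treat the surges in order. Let the $i$-th surge be $m<ip$, with $j(m)<K$. If it is not followed, skip to level $j(m)$ and mark that band. Then pass to the next surge.

By Lemma 3.4(b), the bands of successive surges increase strictly. Hence the band to be marked has not yet been fixed, and $i\le K$, so $m\le J-p$. At most $K$ bands are marked. The weights are therefore powers of two no smaller than $2^{-(K+1)(\ell+2)}\ge2^{1-s}$, as Lemma 4.2 requires.

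After at most $K$ surges we reach a surge $m<J$ with $j(m)\ge K$. Then

$$R_{m+1}\ge b_K=\Big(1+\frac1{4p}\Big)^{8pD^a}>\exp(D^a).$$

The weight is positive, so this trajectory is the closed-loop solution for some description. This contradicts (4.2). ◁

## 5. Illustrative Example

Consider the planar systems

$$\dot x_1=f_1(x_1)+x_2,\qquad\dot x_2=f_2(x_1,x_2)+u(t-\tau)$$

with $L=1$. Equations (1.5) reduce to $\lambda=1+v_2$ and $v_2^4+2v_2^3=1$, so $\lambda\approx1.717$. The exponent for randomized controllers is $2\lambda/3\approx1.144$.

Fix $T\le T^*$, and suppose that the processor can make $e^{1.2D}$ evaluations per period. For large $D$, the randomized controller of Theorem 2.3 fits this budget. It stabilizes every plant of the class in mean square from samples of $x_1$, with expected overshoot $O(De^{\lambda D})$. By Theorem 3.1, every deterministic controller with the same budget has overshoot at least $\exp(e^{0.5D})$ for large $D$, even if it measures both states exactly.

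## 6. Concluding Remarks

For globally Lipschitz strict-feedback systems with a fixed short holding period, the exponential cost of numerical predictors is a property of the worst-case stabilization problem. Among controllers that access the nonlinearity by evaluation, the observer–predictor structure attains the optimal exponent, and randomization lowers that exponent by exactly one third. For explicitly given plants, deterministic digital controllers of polynomial size and word length cannot guarantee an overshoot of $\exp(\mathrm{poly}(D))$ unless the polynomial hierarchy collapses.

The lower bounds concern the size of transients. They do not assert that a small budget prevents eventual convergence, and they do not exclude cheap controllers for structured plants such as linear ones. Three questions remain open: the polynomial factor in (3.1), the cost when the holding period is exponentially short, and the extension of Theorem 2.3 to the irregular sampling schedules allowed in [1].

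## References

[1] I. Karafyllis and M. Krstic, "Predictor-Based Output Feedback for Nonlinear Delay Systems", arXiv:1108.4499, 2011.

[2] I. Karafyllis and M. Krstic, "Stabilization of Nonlinear Delay Systems Using Approximate Predictors and High-Gain Observers", *Automatica*, 49, 2013.

[3] I. Karafyllis, "Stabilization by Means of Approximate Predictors for Systems with Delayed Input", *SIAM Journal on Control and Optimization*, 49, 2011.

[4] I. Karafyllis and M. Krstic, "Numerical Schemes for Nonlinear Predictor Feedback", *Mathematics of Control, Signals, and Systems*, 26, 2014.

[5] X. Yu and W. Lin, "Compensation of Input/Output Delays for Retarded Systems by Sequential Predictors: A Lyapunov-Halanay Method", arXiv:2603.12439, 2026.

[6] L. Bhan, P. Qin, M. Krstic and Y. Shi, "Neural Operators for Predictor Feedback Control of Nonlinear Delay Systems", *Proceedings of Machine Learning Research*, 283, 2025.

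[7] L. Bhan, P. Quawas, M. Krstic and Y. Shi, "Sampling-Horizon Neural Operator Predictors for Nonlinear Control under Delayed Inputs", arXiv:2603.29119, 2026.

[8] B. Kacewicz, "Optimal Solution of Ordinary Differential Equations", *Journal of Complexity*, 3, 1987.

[9] S. Heinrich and B. Milla, "The Randomized Complexity of Initial Value Problems", *Journal of Complexity*, 24, 2008.

[10] A. Kawamura, "Lipschitz Continuous Ordinary Differential Equations Are Polynomial-Space Complete", *Computational Complexity*, 19, 2010.

[11] R. Kruse and Y. Wu, "Error Analysis of Randomized Runge–Kutta Methods for Differential Equations with Time-Irregular Coefficients", *Computational Methods in Applied Mathematics*, 17, 2017.

[12] L.-L. Xie and L. Guo, "How Much Uncertainty Can Be Dealt with by Feedback?", *IEEE Transactions on Automatic Control*, 45, 2000.

[13] F. Xue and L. Guo, "On Limitations of the Sampled-Data Feedback for Nonparametric Dynamical Systems", *Journal of Systems Science and Complexity*, 15, 2002.

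[14] P. Erdős, "On a Lemma of Littlewood and Offord", *Bulletin of the American Mathematical Society*, 51, 1945.

[15] L. Fortnow and R. Santhanam, "Infeasibility of Instance Compression and Succinct PCPs for NP", *Journal of Computer and System Sciences*, 77, 2011.

[16] H. Dell and D. van Melkebeek, "Satisfiability Allows No Nontrivial Sparsification Unless the Polynomial-Time Hierarchy Collapses", *Journal of the ACM*, 61, 2014.

[17] C. K. Yap, "Some Consequences of Non-Uniform Conditions on Uniform Classes", *Theoretical Computer Science*, 26, 1983.

[18] S. Goldwasser and M. Sipser, "Private Coins versus Public Coins in Interactive Proof Systems", *Proceedings of the 18th ACM Symposium on Theory of Computing*, 1986.

## Appendix

**Proof of the Fact:** For $v\ge0$, let $\Psi_i(v)=L|(v_1,\dots,v_i)|+v_{i+1}$, with $v_{n+1}=0$. The map $\Psi$ is continuous, monotone and positively homogeneous, and $\Psi(v)\ne0$ for $v\ne0$. Brouwer's theorem on the simplex gives $\Psi(v)=\lambda v$ with $\lambda>0$ and $v\ne0$.

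If $v_1=0$, the equations give successively $v_2=\dots=v_n=0$. So we may normalize $v_1=1$, and then $\lambda v_i\ge L>0$ for all $i$.

Let $(\tilde\lambda,\tilde v)$ be another positive solution, and take the largest $t$ with $tv\le\tilde v$. At a coordinate where equality holds, monotonicity gives $\lambda\le\tilde\lambda$. Uniqueness follows by symmetry.

Finally, (1.2) gives $|F_i(x)-F_i(z)|\le\Psi_i(v)\|x-z\|=\lambda v_i\|x-z\|$. ◁

**Proof of Lemma 2.1:** Let $T\le1$, $X_i(s)=T^{i-1}x_i(sT)$ and $U=T^nu$. Then

$$dX/ds=AX+e_nU+\tilde f(X),$$

where $\tilde f(0)=0$ and, by (1.2), each component of $\tilde f$ is $TL$-Lipschitz. By Gronwall's inequality, for $s\in[0,1]$,

$$X(s)=e^{As}X(0)+\Big(\int_0^se^{At}e_n\,dt\Big)U+\mathcal R_s(X(0),U),\tag{A.1}$$

where $\mathcal R_s(0,0)=0$ and $\mathcal R_s$ has Lipschitz constant $O(T)$, uniformly in $s$ and $f$.

(a) The sampled chain of integrators is controllable, and it is observable from $X_1$. Choose feedback and observer gains that make the two closed-loop matrices nilpotent, and choose norms in which these matrices have norm at most $1/4$. For small $T$, the remainder in (A.1) adds at most $1/4$ to each contraction factor. Returning to the original coordinates gives (2.1).

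(b) The first component of the linear part of (A.1) is the polynomial

$$\sum_{i=1}^n\frac{X_i(0)s^{i-1}}{(i-1)!}+\frac{Us^n}{n!}.$$

Its maximum modulus on $[0,1]$ is a norm of $(X(0),U)$. For small $T$, therefore, $\max|X_1|$ is at least a constant multiple of $|(X(0),U)|$. On the other hand, $\max|dX_1/ds|$ is at most a constant multiple of $|(X(0),U)|$. The assertion follows because $\dot x_1=T^{-1}dX_1/ds$. ◁

**Proof of Lemma 2.2:** By conditioning, we may take $(x,u)$ to be non-random. The exact solution satisfies $\|\dot x(t)\|\le B:=C(\|x\|+|u|)$ on $[0,T]$, so $t\mapsto G(x(t))$ is $\lambda B$-Lipschitz. Let $t_i=ih$ and $\delta_i=X_i-x(t_i)$.

For $\alpha=1$ we have $\|\delta_{i+1}\|\le(1+\lambda h)\|\delta_i\|+\lambda Bh^2$, and hence $\|\delta_m\|\le CB/m$.

For $\alpha=3/2$, the vectors

$$r_i=hG(x(t_i+\theta_ih))-\int_{t_i}^{t_{i+1}}G(x(t))\,dt$$

are independent, have mean zero, and satisfy $\|r_i\|\le\lambda Bh^2$. Thus $\langle\sum_{i<j}r_i\rangle\le CBm^{-3/2}$ for $j\le m$. Moreover,

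$$\|X_i+\theta_ihG(X_i)-x(t_i+\theta_ih)\|\le(1+\lambda h)\|\delta_i\|+\lambda Bh^2,$$

so $\|\delta_{i+1}-\delta_i-r_i\|\le Ch(\|\delta_i\|+Bh^2)$. Summation gives

$$\langle\delta_j\rangle\le CBm^{-3/2}+Ch\sum_{i<j}\langle\delta_i\rangle,$$

and the discrete Gronwall inequality yields the result. ◁

**Proof of Lemma 3.3:** The difference $z=\tilde x-x$ satisfies

$$\dot z=\big(A+(1-\varepsilon)\Lambda+\vartheta(t)e_1e_1'\big)z+(\varphi^{\tilde\omega}-\varphi^\omega)(x_1(t))\,e_1,$$

where $\vartheta(t)$ is a difference quotient of $\varphi^{\tilde\omega}$. Thus $|\vartheta(t)|\le\varepsilon L=\varepsilon\Lambda_{11}$.

With $P=A+\Lambda$, the matrix in parentheses is at least $(1-2\varepsilon)P\ge0$. By the Peano–Baker series, its transition matrix from $s$ to $t$ is at least $\exp((1-2\varepsilon)P(t-s))$. This gives (3.3) with $E(t)=e_1'\exp((1-2\varepsilon)Pt)e_1$.

The first column of $P$ is positive, so $Pe_1\ge c_0\lambda v$ for some $c_0\in(0,1]$. Since $Pv=\lambda v$, we get $e_1'P^ie_1\ge c_0\lambda^i$ for all $i\ge0$. Hence $E(t)\ge c_0e^{(1-2\varepsilon)\lambda t}$. For $t\ge D-1$, this is at least $c_0e^{-3\lambda}e^{\lambda D}$. ◁

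**Proof of Lemma 3.4:** Let $H_m=\max_{I_m}|x_1|$. On $I_m$, Gronwall's inequality gives

$$|x_1-\bar x_1|\le Te^{\lambda T}\,\eta LH_m/8\le\eta H_m/8.$$

Therefore, for every $\omega$,

$$e^{-\eta/4}\rho_m\le H_m\le e^{\eta/4}\rho_m.\tag{A.2}$$

If $m$ is not a surge, it follows that $R_{m+1}\le e^{5\eta/4}R_m$. If $m$ is a surge, then $e^{3\eta/4}R_m\le R_{m+1}\le e^{\eta/4}\rho_m$. Since $p\eta=1$ and $e^{5/4}<4$, this proves (a), (c), and the first inequality of (b).

Let $m$ be a surge and $j=j(m)$. We have $e^{-\eta}\rho_m\ge R_m\ge b_0$. The minimality of $j$ then gives

$$R_m\le e^{-\eta}\rho_m\le b_j<b_{j+1}\le e^{-\eta/2}\rho_m\le H_m,$$

which completes (b).

The bumps of band $j$ vanish on $\{|x_1|\le R_m\}$, which gives the first assertion of (d). For all values of the bits of band $j$, the last display shows that $x_1$ crosses the positive or the negative half of that band during $I_m$. By Lemma 2.1(b) and (A.2), its speed is at most $2C_0\rho_m/T$. On either half, each bump has integral $\varepsilon Lw_j^2/4$. Since $w_j\ge\eta\rho_m/(4eM)$ and $\varepsilon T\ge\eta$,

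$$\int_{I_m}\psi_{j\nu}(x_1(t))\,dt\ge\frac{\varepsilon Lw_j^2}{4}\cdot\frac{T}{2C_0\rho_m}\ge\frac{L\eta^3\rho_m}{128e^2C_0M^2}.$$

For $t\in I_m$ we have $(m+p)T-t\ge D-1$. Lemma 3.3 now gives (3.4) with $c_2=c_1L/(128e^2C_0)$. ◁

**Proof of Lemma 4.2:** We use the set lower bound protocol of Goldwasser and Sipser [18] in its standard nonuniform form. This form is obtained by reducing the error below $2^{-(\text{input length})}$ and fixing the public coins.

*For every Boolean circuit $\mathcal C(B,z)$ and every $\theta\in\{1,\frac12,\frac14,\dots\}$, there is a nondeterministic circuit, of size polynomial in that of $\mathcal C$, which accepts every $B$ with $\Pr_z[\mathcal C(B,z)=1]\ge\theta/2$ and rejects every $B$ with $\Pr_z[\mathcal C(B,z)=1]\le\theta/4$. Here $z$ is a uniformly random bit string.*

Call $\Sigma=(B_0,\dots,B_{j-1},Y,W,\theta)$ a *situation at level $j$*. There are at most $2^{n_0}$ situations at each level, where $n_0=8\kappa^3Ks+2\ell+s$. Every list will have length $h$, the power of two in $(8n_0,16n_0]$. Repeated entries are counted with multiplicity.

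Suppose that $Z_{j+1},\dots,Z_{K-1}$ have been chosen. Let $z$ encode an element of $\Omega_{j+1}$ by its positions in these lists, and let $\mathcal C(B,z)$ test the equation $\mathcal G=W$. By guessing a block and applying the quoted result, we obtain a nondeterministic circuit $V_\Sigma$ on formulas such that

* $V_\Sigma$ accepts every formula that occurs in a block $B$ with $\pi(B)\ge\theta/2$;
* every formula accepted by $V_\Sigma$ occurs in a block $B$ with $\pi(B)>\theta/4$.

The circuit $V_\Sigma$ does not depend on $Z_j$. Its size is bounded by a polynomial $S(D)$ that does not depend on the situation or on the contents of the lists.

Call a nondeterministic circuit *sound* if it accepts no satisfiable formula. For infinitely many $\kappa$, there is a nonempty set $Z$ of unsatisfiable formulas such that every sound circuit of size at most $S(D)$ accepts less than a quarter of $Z$. Otherwise, for all large $\kappa$, we could repeatedly cover a quarter of the remaining unsatisfiable formulas by a sound circuit. There are at most $2^{8\kappa^3}$ formulas, so the disjunction of $O(\kappa^3)$ such circuits would accept exactly the unsatisfiable ones. This would give $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

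Fix such a $\kappa$ and $Z$. Choose the lists in the order $Z_{K-1},\dots,Z_0$. At level $j$, draw $h$ independent uniform elements of $Z$. By Hoeffding's inequality, a given sound $V_\Sigma$ accepts at least half of them with probability at most $e^{-h/8}<2^{-n_0}$. We can therefore fix $Z_j$ so that every sound $V_\Sigma$ at level $j$ accepts less than half of its entries.

Now let the mean of $\pi$ over $Z_j^s$ be at least $\theta$. A fraction at least $\theta/2\ge2^{-s}$ of the blocks in $Z_j^s$ then have $\pi\ge\theta/2$, and $V_\Sigma$ accepts every formula in those blocks. If $V_\Sigma$ accepts a fraction $\phi$ of the entries of $Z_j$, it follows that $\phi^s\ge2^{-s}$, so $\phi\ge1/2$.

Hence $V_\Sigma$ is not sound. It accepts a satisfiable formula, and that formula occurs in a block $B$ with $\pi(B)>\theta/4$. ◁
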